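\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Ack}{\mathrm{Ack}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}

\title{Tight Bounds for Smoothing Structured Decomposable Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circuit is \emph{smooth} when the children of each $\oplus$-gate have identical sets of variables. Shih, Van den Broeck, Beame and Amarilli showed how to smooth a structured decomposable circuit of size $m$ on $n$ variables in time $O(m\cdot\alpha(m,n))$. Their output is no longer structured, and their matching lower bound covers only a restricted family of algorithms. We address both limitations. We give an algorithm that retains structuredness, by changing the vtree, and runs in time $O(\min\{mn,\ m^{4/3}n^{1/3},\ m^{8/5}\})$. We prove that this bound is optimal in each of its three regimes, up to a factor polylogarithmic in $m$. When the output need not be structured, we prove that $\Theta(m\cdot\alpha(m,n))$ is the exact complexity over all algorithms. Both lower bounds are unconditional and already hold for OBDD inputs.
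\end{abstract}

\section{Introduction}

Many inference systems first compile a model into a circuit and then answer queries by passes over that circuit. Which queries can be answered depends on syntactic properties. \emph{Smoothness}, together with decomposability and determinism, makes it possible to count models over any commutative semiring in one pass~\cite{Dar01,KVD17}. \emph{Structuredness}, which asks that all products split the variables according to one tree called a \emph{vtree}, makes it possible to conjoin circuits that share this tree~\cite{PD08}. Compiled circuits such as Ordered Binary Decision Diagrams (OBDDs)~\cite{Bry86} are structured but usually not smooth, so one wants to know what it costs to add smoothness.

For a circuit of size $m$ on $n$ variables, the classical method takes time $O(mn)$~\cite{Dar01}. The main theorem of Shih et al.~\cite{SVBA19} lowers this to $O(m\cdot\alpha(m,n))$ on structured inputs, where $\alpha$ is the inverse Ackermann function. Their paper leaves two questions open. First, their algorithm destroys structuredness. They show that keeping the same vtree costs $\Theta(hm)$ for vtrees of height $h$, which is quadratic in the worst case, and ask whether another vtree can help. Second, their $\Omega(m\cdot\alpha(m,n))$ lower bound applies only to \emph{smoothing-gate algorithms}, which keep the input circuit inside the output. This paper answers both questions.

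The first contribution (Section~\ref{sec:alg}) is a sub-quadratic smoothing algorithm whose output is structured (Theorem~\ref{thm:ub}). It preserves determinism and takes time $O(\Psi(m,n))$, where
\[
\Psi(m,n)=\min\{mn,\ m^{4/3}n^{1/3},\ m^{8/5}\}=
\begin{cases}
m^{8/5} & \text{if } n\le m\le n^{5/4},\\
m^{4/3}n^{1/3} & \text{if } n^{5/4}\le m\le n^2,\\
mn & \text{if } n^2\le m.
\end{cases}
\]
For circuits of linear size, the cost drops from $n^2$ to $n^{8/5}$.

The second contribution (Section~\ref{sec:lb}) turns the theorem of Shih et al.\ into a tight bound. We exhibit OBDDs for which \emph{every} equivalent smooth decomposable circuit has size $\Omega(m\cdot\alpha(m,n))$ (Theorem~\ref{thm:alpha}). The same bound holds for any program that computes the weighted model count by additions and multiplications alone (Corollary~\ref{cor:amc}).

The third contribution (Section~\ref{sec:struct}) shows that the exponents in $\Psi$ cannot be lowered. We exhibit OBDDs for which every equivalent smooth structured circuit, on any vtree, has size $\Omega(\Psi(m,n)/\log^8 m)$ (Theorem~\ref{thm:structlb}). Table~\ref{tab:summary} collects the bounds.

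\begin{table}[ht]
\centering
\caption{Worst-case cost of smoothing a structured circuit of size $m$ on $n$ variables.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
\textbf{Output} & \textbf{Bound} & \textbf{Shih et al.~\cite{SVBA19}} & \textbf{This paper}\\
\midrule
Structured & upper & $O(mn)$ & $O(\Psi(m,n))$\\
Structured & lower & $\Omega(mn)$, same vtree & $\Omega(\Psi(m,n)/\log^8 m)$, any vtree\\
Decomposable & upper & $O(m\,\alpha(m,n))$ & unchanged\\
Decomposable & lower & $\Omega(m\,\alpha(m,n))$, smoothing-gate & $\Omega(m\,\alpha(m,n))$, any algorithm\\
\bottomrule
\end{tabular}
\end{table}

Two other papers are close to ours. Bollig and Wegener~\cite{BW00} showed that making an OBDD quasi-reduced, the analogue of smooth, can cost a quadratic blow-up under every variable order. Our algorithm avoids this because its output need not be an OBDD. Zhang et al.~\cite{ZWAV25} change the vtree of a circuit, for instance to reduce its depth, by building one gate for each pair of states at the two ends of a piece of the vtree. We use this idea, which is related to the depth reduction of Valiant et al.~\cite{VSBR83}. Their algorithm starts from a circuit that is already smooth, so it does not bound the cost of smoothing.

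Sections~\ref{sec:bg} and~\ref{sec:smoothing} fix the terminology and the tasks. The three results follow in Sections~\ref{sec:alg}--\ref{sec:struct}, with the longer proofs in the Appendix, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:bg}

We work in the circuit model of~\cite{SVBA19}. Logarithms are in base $2$.

\begin{definition}
A \textbf{circuit} is a rooted directed acyclic graph made of literals, disjunctions ($\oplus$-gates) and conjunctions ($\otimes$-gates). A childless $\oplus$-gate is false and a childless $\otimes$-gate is true. The \textbf{size} is the number of edges. We write $\vars_p$ for the set of variables occurring at or below $p$. A \textbf{model} of $p$ is an assignment to $\vars_p$ that satisfies $p$.
\end{definition}

At the cost of a constant factor, each $\otimes$-gate has zero or two children.

\begin{definition}
A circuit is \textbf{decomposable} if the children of each $\otimes$-gate have disjoint sets of variables, \textbf{smooth} if the children of each $\oplus$-gate have equal sets of variables, and \textbf{deterministic} if no assignment satisfies two children of one $\oplus$-gate.
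\end{definition}

\begin{definition}
A \textbf{vtree} is a full binary tree with one leaf per variable, and $u_t$ denotes the variables below its node $t$. A circuit \textbf{respects} the vtree if some map $\rho$ from gates to nodes satisfies the following.
\begin{itemize}
\item A literal is mapped to the leaf of its variable.
\item The children of a $\oplus$-gate $p$ are mapped into the subtree rooted at $\rho(p)$.
\item The children of a binary $\otimes$-gate $p$ are mapped into the left and the right subtree of $\rho(p)$, respectively.
\end{itemize}
A circuit that respects some vtree is \textbf{structured}, and is in particular decomposable.
\end{definition}

Note that $\vars_p\subseteq u_{\rho(p)}$. An OBDD with $s$ nodes is a deterministic structured circuit of size $O(s)$ on a right-linear vtree. By the size of an OBDD we mean its size as a circuit.

\begin{definition}
In a decomposable circuit, a \textbf{certificate} is a tree obtained by unfolding the circuit from the root, following one child at each $\oplus$-gate and all children at each $\otimes$-gate. A \textbf{context} of a gate $p$ is obtained by choosing a path from the root to $p$ and, for each $\otimes$-gate above $p$ on the path, a model of its child off the path.
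\end{definition}

The circuit accepts an assignment exactly when the assignment satisfies all literals of some certificate. Suppose the circuit is also smooth. Then each certificate mentions every variable of the circuit once, a context of $p$ assigns exactly the circuit's variables outside $\vars_p$, and any context of $p$ combines with any model of $p$ into a model of the circuit. If a model satisfies a certificate containing $p$, then it splits into a model of $p$ and a context of $p$.

Throughout, the input has $n$ variables and size $m\ge n$, and comes with its vtree $V$ and its map $\rho$. Following~\cite{Tar83}, let $\Ack(1,j)=2^j$ for $j\ge1$, and let $\Ack(i,1)=\Ack(i-1,2)$ and $\Ack(i,j)=\Ack(i-1,\Ack(i,j-1))$ for $i,j\ge2$. Then $\alpha(m,n)$ is the least $i\ge1$ with $\Ack(i,\lfloor m/n\rfloor)>\log n$.

\section{Smoothing}\label{sec:smoothing}

\begin{definition}
\textbf{Smoothing} a structured circuit means producing an equivalent smooth decomposable circuit, which must be deterministic if the input is. \textbf{Structured smoothing} requires in addition that the output respect some vtree.
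\end{definition}

Our starting point is the following result.

\begin{theorem}[Shih et al.~\cite{SVBA19}]\label{thm:shih}
A structured circuit can be smoothed in time $O(m\cdot\alpha(m,n))$.
\end{theorem}

Our algorithm rearranges the gates of its input, so we need a way to track determinism. Let $\val(p)$ be the function from assignments to $\mathbb N$ obtained by reading literals as $0$ or $1$, $\oplus$ as addition and $\otimes$ as multiplication. It is positive exactly where $p$ is true. To \emph{trim} a satisfiable decomposable circuit, we delete the unsatisfiable gates and then the gates unreachable from the root. An unsatisfiable circuit is trimmed to the constant false. Trimming takes linear time and preserves smoothness, structuredness and the value of the root.

\begin{lemma}\label{lem:det}
Let $C$ be deterministic and let $C'$ be decomposable and trimmed. If their roots have the same value, then $C'$ is deterministic.
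\end{lemma}
\begin{proof}
By induction, all values in $C$ are at most $1$. Suppose that an assignment to $\vars_p$ satisfies two children of a $\oplus$-gate $p$ of $C'$. Since $C'$ is trimmed, $p$ has a context. Combining the two gives the root a value of at least $2$, a contradiction.
\end{proof}

\section{Smoothing Algorithm}\label{sec:alg}

Smoothing on the input vtree is expensive because an edge that skips many vtree nodes is padded once for each of them. We will gather consecutive nodes into one subtree of a new vtree, so that such an edge crosses all of them with one product. In exchange, we must tabulate what the circuit does inside the gathered part.

\paragraph{Realizing vectors.}
We manipulate vectors and matrices whose entries are functions from assignments to $\mathbb N$. Such an array is \emph{realized on a vtree $U$} if each entry is either marked as zero or given as $\val(p)$, where $p$ is the root of a smooth circuit that respects $U$ and mentions all variables of $U$. These circuits may share gates, and they use a common map to $U$.

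\begin{lemma}\label{lem:join}
Let two arrays be realized on vtrees $U$ and $U'$ with disjoint variables. Consider a program that multiplies entries of the first array by entries of the second and afterwards only adds. Its results can be realized, in constant time per operation, on the vtree whose root has subtrees $U$ and $U'$.
\end{lemma}
\begin{proof}
Create one gate per operation and map it to the new root. Mark a product with a zero as zero, drop zero terms from sums, and mark empty sums as zero. Every new gate mentions all variables of $U$ and $U'$, so the new $\oplus$-gates are smooth.
\end{proof}

\paragraph{Steps.}
Attach an output edge above the root gate, and regard its upper end as lying outside $V$. For a node $t$ of $V$, let $Q_t$ consist of a symbol $\top$ and of all edges whose lower end is mapped into the subtree of $t$ while the upper end is not. Define the vector $F_t$, indexed by $Q_t$, by $F_t[\top]=1$ and $F_t[e]=\val(\text{lower gate of }e)$. Our goal is to realize $F_t$ at the root of $V$, where one entry is the value of the circuit.

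Give $t$ the \emph{weight}
\[
w(t)=\frac mn+\text{(number of edge ends at gates mapped to $t$)}.
\]
The total weight is at most $4m$. Moreover $|Q_t|$ is at most $m+2$, and at most the total weight of the subtree of $t$.

If $t$ is the leaf of a variable $x$, we realize $F_t$ in time $O(w(t))$. We copy the gates mapped to $t$, use $x\oplus -x$ for $\top$ and for the constant true, and treat false as zero.

If $t$ has children $l$ and $r$, we define a program $\Phi_t$ on vectors $y$ and $z$ indexed by $Q_l$ and $Q_r$. It assigns values as follows.
\begin{itemize}
\item The symbol $\top$ and each childless $\otimes$-gate mapped to $t$ get $y_\top z_\top$.
\item An edge $e\in Q_l$ gets $y_ez_\top$, and an edge $e\in Q_r$ gets $y_\top z_e$.
\item A binary $\otimes$-gate mapped to $t$, with child edges $e\in Q_l$ and $e'\in Q_r$, gets $y_ez_{e'}$.
\item A $\oplus$-gate mapped to $t$ gets the sum of the values of its child edges.
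\item An edge whose lower gate is mapped to $t$ gets the value of that gate.
\end{itemize}
The output is the vector of values on $Q_t$. By inspection, $\Phi_t$ is bilinear, it has the form required by Lemma~\ref{lem:join}, and $F_t=\Phi_t(F_l,F_r)$. We call one execution of $\Phi_t$ a \emph{step}. It takes time $O(|Q_l|+|Q_r|+w(t))$, so steps alone solve the task in time $O(mn)$.

\paragraph{Jumps.}
A \emph{segment} $K$ of length $k$ is a downward path $t_1,\dots,t_k$ in $V$ together with a child $t_{k+1}$ of $t_k$. Its \emph{side child} $s_i$ is the child of $t_i$ other than $t_{i+1}$. Its \emph{region} is the subtree of $t_1$ minus the subtree of $t_{k+1}$, and $w(K)$ is the total weight of the region. Fixing the argument $F_{s_i}$ in $\Phi_{t_i}$ leaves a linear map $A_i$, and
\[
F_{t_1}=A_1A_2\cdots A_k\,F_{t_{k+1}}.
\]

Call an edge a \emph{through edge} of $K$ if it lies in both $Q_{t_1}$ and $Q_{t_{k+1}}$. It then lies in every $Q_{t_i}$ and has no end in the region. Each $A_i$ multiplies its coordinate by $F_{s_i}[\top]=1$ and uses it nowhere else. Call the other elements of $Q_{t_i}$ \emph{local}. A local element is either $\top$ or an edge with an end in the region, so each $Q_{t_i}$ has at most $w(K)$ of them.

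Hence $A_1\cdots A_k$ is block diagonal. It is the identity on the through edges, and on the local elements it is a matrix $T_K$ with at most $w(K)$ rows and columns. We call $T_K$ the \emph{table} of $K$. Observe that $T_K[\top,\top]=1$.

\begin{lemma}\label{lem:jump}
Let $z$ be a vector indexed by the local elements of $Q_{t_{k+1}}$ and by $d$ of the through edges. If $T_K$ and $z$ are realized on vtrees with disjoint variables, then $A_1\cdots A_kz$ can be realized in time $O(d+w(K)^2)$.
\end{lemma}
\begin{proof}
Multiply the local part of $z$ by $T_K$, multiply each through coordinate by $T_K[\top,\top]$, and apply Lemma~\ref{lem:join}.
\end{proof}

We call this operation a \emph{jump}. Tables can be built by steps, or by jumps over shorter segments whose own tables are shared among all columns. This gives the next lemma.

\begin{lemma}\label{lem:table}
Let $K$ have length $k$ and weight $b$, and suppose each $F_{s_i}$ is realized on a vtree over $u_{s_i}$. Then $T_K$ can be realized on a vtree over $u_{t_1}\setminus u_{t_{k+1}}$ in time $O(b^2\min\{k,\sqrt b\})$.
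\end{lemma}

The algorithm fixes a threshold $B$, cuts the long paths of $V$ into segments of weight at most $B$, jumps over these segments, and uses steps everywhere else. Appendix~\ref{app:ub} proves Lemma~\ref{lem:table} and optimizes $B$, with the following outcome.

\begin{theorem}\label{thm:ub}
Structured smoothing of a structured circuit of size $m$ on $n$ variables can be done in time $O(\min\{mn,\ m^{4/3}n^{1/3},\ m^{8/5}\})$.
\end{theorem}

\section{Lower Bound}\label{sec:lb}

We now drop structuredness of the output and ask whether Theorem~\ref{thm:shih} can be made linear. This is not excluded by the bound for smoothing-gate algorithms. Section~\ref{sec:alg} shows that rearranging a circuit can pay off, and in a related problem on semigroups, commutativity does remove an inverse Ackermann factor~\cite{KMMP19}. Like Shih et al., we rely on the lower bound for off-line range sums, which we state in the range that we need.

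\begin{theorem}[Chazelle and Rosenberg~\cite{CR91}]\label{thm:cr}
For large $N$ and $N\le M\le N\log^4N$, there is a set of at most $M$ intervals of $\{1,\dots,N\}$ such that computing all their sums, in the free commutative semigroup on $N$ generators, takes $\Omega(M\cdot\alpha(M,N))$ additions.
\end{theorem}

The reduction in~\cite{SVBA19} uses a prefix chain and a suffix chain, and locates the interval sums by finding these chains in the output. An arbitrary smooth circuit need not contain them. We keep the two chains and add a label to each interval, chosen so that the interval sums can be extracted from any smooth circuit for the same function. The proof is in Appendix~\ref{app:alpha}.

\begin{theorem}\label{thm:alpha}
For all large $n$ and all $m$ with $n\le m\le n\log n$, there is an OBDD of size at most $m$ on at most $n$ variables such that every equivalent smooth decomposable circuit, deterministic or not, has size $\Omega(m\cdot\alpha(m,n))$.
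\end{theorem}

For $m>n\log n$ we have $\alpha(m,n)=1$, and Theorem~\ref{thm:shih} is already linear in the input size. Smoothing structured circuits therefore has complexity $\Theta(m\cdot\alpha(m,n))$. The bound also constrains methods for Algebraic Model Counting that try to avoid smoothing.

\begin{corollary}\label{cor:amc}
Let $f$ be the function of Theorem~\ref{thm:alpha}, and give each literal $\ell$ an indeterminate weight $w_\ell$. Every straight-line program that computes $\sum_{\mathbf x\models f}\prod_{\ell\in\mathbf x}w_\ell$ from the weights and nonnegative constants, using $+$ and $\times$, has $\Omega(m\cdot\alpha(m,n))$ operations.
\end{corollary}
\begin{proof}
Eliminate the gates that compute $0$ and those that do not feed the output. As nothing cancels, each remaining gate $p$ has a monomial $\mu$ such that $\mu$ times any monomial of $p$ is a monomial of the output. An output monomial has exactly one literal of each variable. So all monomials of $p$ involve the same set of variables, with one literal each. It follows that summands have equal sets of variables and factors have disjoint ones. Reading the constants as true, $w_\ell$ as $\ell$, and the operations as $\oplus$ and $\otimes$, we obtain a smooth decomposable circuit for $f$.
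\end{proof}

\section{On the Cost of Retaining Structuredness}\label{sec:struct}

Our algorithm uses only two levels of jumps, and one might hope that more levels, or an unrelated vtree, would bring it close to linear time. They cannot.

\begin{theorem}\label{thm:structlb}
For all large $m$ and all $n$ with $\log^5m\le n\le m$, there is an OBDD of size at most $m$ on at most $n$ variables such that every equivalent smooth structured circuit, deterministic or not and on any vtree, has size
\[
\Omega\bigl(\min\{mn,\ m^{4/3}n^{1/3},\ m^{8/5}\}/\log^8m\bigr).
\]
\end{theorem}

The proof, in Appendix~\ref{app:struct}, builds on the connection between structured circuits and rectangle covers~\cite{PD10,BCMS16} and on the exchange of certificates used in~\cite{SVBA19}. A smooth circuit pays separately at every vtree node, for the three-way partition formed by the two children and the remaining variables. We add up these payments over the whole vtree.

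Here is an outline for $m=n$, ignoring logarithms. For our function, a node that separates two large sets of variables costs about $n$. A typical node whose children have $y_1\le y_2$ variables costs about $y_2^2+y_1^2y_2$, which is at least $y_1y_2^{3/2}$. If the vtree consists mostly of subtrees with fewer than $L$ leaves hanging from a few paths, the first bound adds up to $n^2/L$. Otherwise the second adds up to $nL^{3/2}$. The two totals meet at $L=n^{2/5}$, where both equal $n^{8/5}$.

\section{Conclusion}\label{sec:concl}

We have determined the cost of smoothing a structured circuit under both requirements on the output. If decomposability suffices, the cost is $\Theta(m\cdot\alpha(m,n))$, whatever the algorithm. If the output must be structured, a change of vtree brings the cost down to $O(\Psi(m,n))$, which is at most $O(m^{8/5})$, and no choice of vtree improves the exponents. The factor $\log^8m$ between Theorems~\ref{thm:ub} and~\ref{thm:structlb} remains open.

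\begin{thebibliography}{99}
\bibitem{BS83} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22, 1983.
\bibitem{BW00} B.~Bollig and I.~Wegener. Asymptotically optimal bounds for OBDDs and the solution of some basic OBDD problems. \emph{Journal of Computer and System Sciences}, 61, 2000. Also ECCC TR99-048.
\bibitem{BCMS16} S.~Bova, F.~Capelli, S.~Mengel and F.~Slivovsky. Knowledge compilation meets communication complexity. In \emph{IJCAI}, 2016.
\bibitem{Bry86} R.~E.~Bryant. Graph-based algorithms for Boolean function manipulation. \emph{IEEE Transactions on Computers}, 35, 1986.
\bibitem{CR91} B.~Chazelle and B.~Rosenberg. The complexity of computing partial sums off-line. \emph{International Journal of Computational Geometry and Applications}, 1, 1991.
\bibitem{Dar01} A.~Darwiche. On the tractable counting of theory models and its application to truth maintenance and belief revision. \emph{Journal of Applied Non-Classical Logics}, 11, 2001.
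\bibitem{GS12} S.~B.~Gashkov and I.~S.~Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. \emph{Sbornik: Mathematics}, 203(10), 2012.
\bibitem{KVD17} A.~Kimmig, G.~Van den Broeck and L.~De Raedt. Algebraic model counting. \emph{Journal of Applied Logic}, 22, 2017.
\bibitem{KMMP19} A.~S.~Kulikov, I.~Mikhailin, A.~Mokhov and V.~Podolskii. Complexity of linear operators. arXiv:1812.11772.
\bibitem{PD08} K.~Pipatsrisawat and A.~Darwiche. New compilation languages based on structured decomposability. In \emph{AAAI}, 2008.
\bibitem{PD10} K.~Pipatsrisawat and A.~Darwiche. A lower bound on the size of decomposable negation normal form. In \emph{AAAI}, 2010.
\bibitem{SVBA19} A.~Shih, G.~Van den Broeck, P.~Beame and A.~Amarilli. Smoothing structured decomposable circuits. In \emph{NeurIPS}, 2019. arXiv:1906.00311.
\bibitem{Tar83} R.~E.~Tarjan. \emph{Data Structures and Network Algorithms}. SIAM, 1983.
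\bibitem{VSBR83} L.~G.~Valiant, S.~Skyum, S.~Berkowitz and C.~Rackoff. Fast parallel computation of polynomials using few processors. \emph{SIAM Journal on Computing}, 12, 1983.
\bibitem{ZWAV25} H.~Zhang, B.~Wang, M.~Arenas and G.~Van den Broeck. Restructuring tractable probabilistic circuits. In \emph{AISTATS}, 2025. arXiv:2411.12256.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

We use the following \emph{cutting rule} twice. For $\theta>0$, a segment of weight $b$ can be cut into at most $1+2b/\theta$ consecutive segments, each of length one or of weight at most $\theta$. To do so, repeatedly remove the longest initial part of weight at most $\theta$, or a single node if there is no such part. Any two consecutive pieces together weigh more than $\theta$, which gives the count.

\subsection{Building Tables}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
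We ignore the through edges of $K$. All vectors then have at most $b$ coordinates. Since also $|Q_{s_i}|\le b$ and $w(t_i)\le b$, a step costs $O(b)$.

To obtain a column of $T_K$, start from the corresponding unit vector and apply $A_k,\dots,A_1$ by steps. The first application multiplies only by $0$ and $1$, so it needs no $\otimes$-gate and its result is realized on the vtree of $F_{s_k}$. The later applications use Lemma~\ref{lem:join}. All columns go through the same sequence of vtrees, so they are realized on a common vtree. There are at most $b$ columns, and the total time is $O(b^2k)$.

For the other bound, apply the cutting rule with $\theta=\sqrt b$, which gives $O(\sqrt b)$ pieces. A piece of length more than one has weight, and hence length, at most $\sqrt b$. By the previous paragraph its table costs $O(b^{3/2})$. We build these tables once, in total time $O(b^2)$.

Now compute each column of $T_K$ from its unit vector, with a step for each piece of length one and a jump for each other piece. As before, the first application needs no $\otimes$-gate and all columns use the same vtrees. By Lemma~\ref{lem:jump}, a jump costs $O(b+(\sqrt b)^2)=O(b)$. A column thus costs $O(b^{3/2})$, and the table costs $O(b^{5/2})$.

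In both methods, each index set is found once by scanning the at most $b$ edges with an end in the region, using preorder and postorder numbers for ancestor tests. This fits within the stated time.
\end{proof}

\subsection{Choosing the Segments}

Fix $B$ with $m/n\le B\le m$. Call a node of $V$ \emph{heavy} if its subtree has weight more than $B$, and \emph{light} otherwise. We realize $F_t$ at all leaves in total time $O(m)$. We then realize it at each light internal node by a step of cost $O(B)$, in total time $O(nB)$.

The heavy nodes without a heavy child have disjoint subtrees, so there are at most $4m/B$ of them. The nodes with two heavy children are no more numerous. The nodes with exactly one heavy child therefore form $O(m/B)$ maximal paths. Each path is a segment whose side children are light, and these segments have disjoint regions. The cutting rule with $\theta=B$ splits them into $O(m/B)$ pieces in total.

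We process the heavy part bottom-up. At a heavy internal node with zero or two heavy children, and at a piece of length one, we make a step in time $O(m)$. Every other piece has weight at most $B$, and so has length at most $Bn/m$ because each node weighs at least $m/n$. We build its table by Lemma~\ref{lem:table} and jump over it in time $O(m+B^2)$. The sets $Q_t$ needed for one step or jump are found by a scan in time $O(m)$. Since $n\le m$ and $\min\{Bn/m,\sqrt B\}\ge1$, the total time is
\[
O\Bigl(\frac{m^2}{B}+mB\,\min\Bigl\{\frac{Bn}{m},\ \sqrt B\Bigr\}\Bigr).
\]

If $m\le n^{5/4}$, take $B=m^{2/5}$, which gives $O(m^{8/5})$. If $n^{5/4}<m\le n^2$, take $B=(m^2/n)^{1/3}$, which gives $O(m^{4/3}n^{1/3})$. In both cases $m/n\le B\le m$. If $m>n^2$, use steps only, which gives $O(mn)$.

At the root of $V$, the entry of the output edge is either zero or a smooth structured circuit with the same value as the input. In the first case we return false, and in the second we return the trimmed circuit. By Lemma~\ref{lem:det}, determinism is preserved. \qed

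\section{Proof of Theorem~\ref{thm:alpha}}\label{app:alpha}

The labels below are the edges of a graph without $4$-cycles. This follows the use of thin sets in lower bounds for monotone arithmetic circuits~\cite{GS12}. The extraction makes one upward and one downward pass, in the manner of reverse-mode differentiation~\cite{BS83}.

\subsection{The Hard Function}

Let $N\ge2$, and let $\mathcal I$ be a set of intervals of $\{1,\dots,N\}$ that includes all singletons. Let $d_a$ be the number of intervals that start at $a$. Choose a graph $G_a$ with $d_a$ edges, $O(d_a^{2/3})$ vertices, no $4$-cycle and no isolated vertex. A subgraph of the point--line incidence graph of a projective plane of prime order $\Theta(d_a^{1/3})$ will do. Match the edges of $G_a$ with the intervals that start at $a$, and call the edge matched with $I$ the \emph{label} of $I$.

The graphs $G_a$ have disjoint vertex sets $Z_a$, whose elements we treat as variables. Put $Z=\bigcup_aZ_a$, and add variables $y_1,\dots,y_N$. We identify an interval $I$ with $\{y_i:i\in I\}$. By concavity, there are $O(N^{1/3}|\mathcal I|^{2/3})$ variables in all.

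The OBDD uses the order $Z_1,y_1,Z_2,y_2,\dots,Z_N,y_N$ and works as follows.
\begin{enumerate}
\item It scans for the first variable equal to $1$, and rejects unless this is some $u\in Z_a$.
\item It tests the later neighbors of $u$ in order, stops at the first neighbor $v$ equal to $1$, and rejects if there is none.
\item If $\{u,v\}$ labels $[a,b]$, it accepts exactly when $y_{b+1}=\dots=y_N=0$.
\end{enumerate}
The first phase is one chain, the second has one node per label, and the third is one shared chain. So the size is $O(|\mathcal I|)$. The function $f$ that it computes has the following property.
\begin{quote}
$(*)$ Every model has at least two ones in $Z$. An assignment with exactly two ones in $Z$ is a model if and only if they form the label of some $I$ and all $y$-variables outside $I$ are $0$.
\end{quote}
Every vertex lies in a label, and every $y_i$ lies outside some singleton interval. So $f$ depends on all its variables.

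\subsection{Extracting the Interval Sums}

\begin{lemma}\label{lem:extract}
If $f$ has a smooth decomposable circuit of size $S$, then all sets in $\mathcal I$ can be built from singletons by $O(S)$ disjoint unions.
\end{lemma}
\begin{proof}
Let $\mathbf x_I$ be the model whose ones are the label of $I$ and the variables in $I$. Fix a certificate $C_I$ satisfied by $\mathbf x_I$. Delete all gates and edges that occur in no $C_I$. By smoothness, the sets $\vars_p$ do not change. The new circuit accepts every $\mathbf x_I$ and accepts only models of $f$.

\emph{All remaining models have exactly two ones in $Z$.} Let $k(p)$ be the least number of ones in $Z$ over the models of $p$ in the original circuit. If $p$ occurs in $C_I$, then $\mathbf x_I$ has exactly $k(p)$ ones in $Z\cap\vars_p$. Otherwise we could substitute a model of $p$ with fewer ones and contradict $(*)$. Hence $k$ is constant along each remaining edge below a $\oplus$-gate, and it is additive at $\otimes$-gates. By induction, every model of $p$ in the new circuit has exactly $k(p)$ ones in $Z$. At the root this number is $2$. From now on, models and contexts refer to the new circuit.

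\emph{Low and high gates.} Call $p$ \emph{low} if all its models agree on $Z\cap\vars_p$, and \emph{high} otherwise. Childless gates are low and the root is high. All gates are satisfiable, so the children of a low gate are low.

We claim that all contexts of a high gate $p$ agree on $Z\setminus\vars_p$. Otherwise, take two models of $p$ whose sets of ones in $Z$ are $P\ne P'$, and two contexts whose sets of ones in $Z$ are $T\ne T'$. The four disjoint unions $P\cup T$, $P\cup T'$, $P'\cup T$, $P'\cup T'$ are labels. Thus $|P|=|P'|\ge1$, $|T|=|T'|\ge1$ and $|P|+|T|=2$. All four sets are then singletons, and the four labels form a $4$-cycle, which is impossible. In particular, if a child of a $\otimes$-gate is high then its sibling is low, because every model of the sibling is part of a context of that child.

\emph{One set per gate.} For $p$ occurring in $C_I$, put
\[
U(p)=\begin{cases}I\cap\vars_p&\text{if $p$ is low},\\ I\setminus\vars_p&\text{if $p$ is high}.\end{cases}
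\]
This does not depend on $I$. Indeed, let $p$ also occur in $C_J$. If $p$ is low, combine $\mathbf x_J$ on $\vars_p$ with $\mathbf x_I$ elsewhere. The result is a model with the label of $I$, so $J\cap\vars_p\subseteq I$ by $(*)$. If $p$ is high, combine $\mathbf x_I$ on $\vars_p$ with $\mathbf x_J$ elsewhere. By the claim, this model again has the label of $I$, so $J\setminus\vars_p\subseteq I$. Exchanging $I$ and $J$ gives equality in both cases.

\emph{Computing the sets.} We treat the low gates bottom-up. At a childless gate, $U(p)$ is empty or a singleton. At a $\oplus$-gate it equals the set of any child, and at a binary $\otimes$-gate it is the disjoint union of the sets of the children. We then treat the high gates top-down. The root has the empty set. Any other high gate $c$ has a parent $p$, which is high. If $p$ is a $\oplus$-gate then $U(c)=U(p)$. If $p$ is a $\otimes$-gate then its other child $c'$ is low and $U(c)=U(p)\sqcup U(c')$. So far we have used at most one union per gate.

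Finally, for each $I$ take a high gate $p$ of $C_I$ whose children in $C_I$ are all low. Then $I$ is the disjoint union of $U(p)$ and the sets of these one or two children, which costs at most two unions. The same formula shows that an edge of $C_I$ from $p$ to a child determines $I$, so $|\mathcal I|\le S$. Unions with the empty set are omitted, and the total is $O(S)$.
\end{proof}

\subsection{Parameters}

Let $r=\lfloor m/n\rfloor$, $M=\lfloor cm\rfloor$ and $N=\lfloor M/r^3\rfloor$, where $c>0$ is a small absolute constant. Since $r\le\log n$, for large $n$ we have $N\ge\sqrt n$ and $N\le M\le2r^3N\le N\log^4N$. Let $\mathcal I$ consist of the intervals of Theorem~\ref{thm:cr} and the singletons, so that $|\mathcal I|\le2M$. The OBDD has size $O(M)$ and $O(M/r)$ variables. These are at most $m$ and $n$ when $c$ is small enough.

A disjoint union is an addition in the free commutative semigroup. By Lemma~\ref{lem:extract} and Theorem~\ref{thm:cr}, every smooth decomposable circuit for $f$ has size $\Omega(m\cdot\alpha(M,N))$.

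It remains to compare $i=\alpha(M,N)$ with $\alpha(m,n)$. Routine inductions give $\Ack(k,j)\ge2^j$, $\Ack(k,j+1)\ge2\Ack(k,j)$ and $\Ack(k+1,j)\ge\Ack(k,j+1)$ for all $k,j\ge1$. As $2^{r+4}\ge2r^3+1$,
\[
\Ack(i+6,r)\ge\Ack(i+1,r+5)\ge\Ack(i,2^{r+4})\ge2\Ack(i,2r^3)>2\log N\ge\log n.
\]
Hence $\alpha(m,n)\le i+6\le7i$. \qed

\section{Proof of Theorem~\ref{thm:structlb}}\label{app:struct}

\subsection{The Hard Function}

Let $\lambda=4\lceil\log m\rceil+1$ and $N=\lfloor cn/\lambda^2\rfloor$, where $c>0$ is a small absolute constant. Let $\kappa\ge1$ be the largest integer with $N(2^\kappa-1)\le cm/\lambda^2$. Put $q=2^\kappa-1$ and $M=Nq$. For large $m$ we have $\kappa\le\lambda$ and
\begin{equation}\label{eq:par}
N=\Omega(n/\lambda^2),\qquad M=\Omega(m/\lambda^2),\qquad N=\Omega(\lambda^3),
\end{equation}
where the last bound uses $n\ge\log^5m$.

The \emph{data variables} $x_1,\dots,x_{N\kappa}$ are divided into $N$ consecutive \emph{cells} of $\kappa$ variables. A cell is \emph{blank} if all its variables are $0$, and otherwise it holds one of $q$ \emph{symbols}. A \emph{token} is a pair of a cell and a symbol, so there are $M$ tokens. Two \emph{registers} $\Rin$ and $\Rout$, of $\lceil\log M\rceil$ variables each, encode one token each. Together they have at most $\lambda$ variables.

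Let $\mathcal D=\{i2^j:1\le i\le\lambda,\ 0\le j<\lambda\}$. We define the following functions.
\begin{itemize}
\item $E_0$ states that $x_i=x_{i+1}$ for all even $i<N\kappa$, and $E_1$ states the same for odd $i$.
\item For $D\in\mathcal D$, the function $H_D$ states that there are cells $a<b<b+D<e$ such that:
\begin{enumerate}
\item cell $a$ holds a symbol $\sigma$, and $\Rin$ encodes $(a,\sigma)$;
\item $b$ is the first non-blank cell after $a$, and cell $b+D$ holds the same symbol as cell $b$;
\item $e$ is the first non-blank cell after $b+D$, it holds a symbol $\tau$, and $\Rout$ encodes $(e,\tau)$.
\end{enumerate}
\end{itemize}
The function $f$ has $O(\log\lambda)$ further \emph{selector} variables, which choose one of these at most $\lambda^2+2$ functions to evaluate. Unused codes are rejected. For large $m$, there are at most $n$ variables in all.

Order the variables as selector, $\Rin$, data, $\Rout$. Each $E_i$ has an OBDD of size $O(N\kappa)=O(M)$. For $H_D$, note that reading $k$ bits from one start node takes a decision tree with $O(2^k)$ nodes. Comparing $k$ bits with a known string also takes $O(2^k)$ nodes for all strings together, with one node per suffix still to be checked.

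The OBDD for $H_D$ reads $\Rin$, skips to cell $a$ and compares it with $\sigma$. It reads cells until it finds $b$, skips to cell $b+D$ and compares. It reads cells until it finds $e$, skips to $\Rout$ and compares. After a blank cell or a successful comparison of a cell, it remembers only its position and its phase. So it uses $O(2^\kappa)$ nodes per cell and $O(M)$ nodes per register, which is $O(M)$ in all. Thus $f$ has an OBDD of size $O(\lambda^2M)$, and this is at most $m$ when $c$ is small enough.

\subsection{The Cost of One Vtree Node}

Fix a smooth circuit for $f$ that respects some vtree, which we may extend to contain all variables of $f$. Because of $E_0$ and $E_1$, the circuit mentions every data variable. Let $\cost(t)$ be the number of binary $\otimes$-gates mapped to $t$. The size is at least $\sum_t\cost(t)$. We assume that $\cost(t)\le m^2$ for all $t$, since otherwise we are done.

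In this subsection, $t$ is a node with a data variable below each of its children. Give colors $1$ and $2$ to the variables below the two children, and color $3$ to all other variables. A \emph{hybrid} of two assignments takes the variables of one color from one of them and all remaining variables from the other.

\begin{lemma}\label{lem:fool}
Let $\mathcal F$ be a set of models of $f$, any two of which have a hybrid that is not a model. Then $\cost(t)\ge|\mathcal F|$.
\end{lemma}
\begin{proof}
Pick one data variable of color $1$ and one of color $2$. Each model satisfies a certificate, which mentions both variables by smoothness. The paths to them in the certificate separate at a $\otimes$-gate $p$, and $\rho(p)$ is the lowest common ancestor of their leaves, which is $t$. One child of $p$ mentions only color $1$ and the other only color $2$.

For each $\otimes$-gate $p'$ above $p$ in the certificate, the node $t$ lies in one of the two subtrees below $\rho(p')$, and the child of $p'$ off the path is mapped into the other. That child therefore mentions only color $3$. Consequently, if two models lead to the same gate $p$, then each of their hybrids satisfies both children of $p$ and a context of $p$, and so is a model. Hence the members of $\mathcal F$ lead to distinct gates.
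\end{proof}

\begin{lemma}\label{lem:runs}
There are fewer than $\lambda$ indices $i$ for which $x_i$ and $x_{i+1}$ have different colors.
\end{lemma}
\begin{proof}
Suppose that $k$ such indices are even. Select $E_0$, give each of these $k$ disjoint pairs a common value in all possible ways, and set the other data and register variables to $0$. If two of these models differ on a pair, then exchanging the color of its first variable violates $E_0$. By Lemma~\ref{lem:fool}, $2^k\le m^2$. The odd indices are handled by $E_1$, so the total is at most $4\log m<\lambda$.
\end{proof}

A \emph{test} consists of $D\in\mathcal D$ and nonempty sets of cells $P_1,P_2,P_3,P_4$, each entirely before the next, with $P_3=P_2+D$. It has three \emph{links}, namely $(\Rin,P_1)$, $(P_2,P_3)$ and $(P_4,\Rout)$, whose \emph{capacities} are $|P_1|q$, $|P_2|q$ and $|P_4|q$. A link is \emph{cut} if each of its two sides is monochromatic and their colors differ.

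\begin{lemma}\label{lem:test}
For every test, $\cost(t)$ is at least the product of the capacities of its cut links.
\end{lemma}
\begin{proof}
Choose one token in each of $P_1$, $P_2$ and $P_4$, and write their symbols in their cells. Copy the middle symbol $D$ cells further, and leave all other cells blank. Encode the first and last tokens in $\Rin$ and $\Rout$, and select $H_D$. This is a model of $f$. Let $\mathcal F$ be the set of models obtained by fixing the token of each uncut link and letting the tokens of the cut links vary freely.

In a hybrid of two members of $\mathcal F$, each side of each link is copied whole from one member, because that side is monochromatic or is the same in both. The hybrid thus has exactly four non-blank cells, one in each $P_i$. To satisfy $H_D$, these cells must be $a$, $b$, $b+D$ and $e$, so the two sides of every link must agree. Two distinct members differ on a cut link, and exchanging the color of one of its sides breaks this agreement. Lemma~\ref{lem:fool} now applies.
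\end{proof}

The \emph{mass} of a set of variables is its number of data variables divided by $\kappa$, and the mass of a node $t$ is that of $u_t$. The total mass is $N$. Name the colors so that the masses of colors $1$ and $2$ satisfy $y_1\le y_2$. Call a node \emph{clean} if there is no register variable below it.

\begin{lemma}\label{lem:cost}
The following bounds hold with absolute constants.
\begin{enumerate}
\item[(a)] If two of the three colors have mass at least $y\ge8\lambda$, then $\cost(t)=\Omega(yq/\lambda)$.
\item[(b)] If $t$ is clean and $y_2\ge8\lambda$, then $\cost(t)=\Omega(y_2^2q^2/\lambda^2)$.
\item[(c)] If $t$ is clean and $y_1\ge8\lambda$, then $\cost(t)=\Omega(y_1^2y_2q^3/\lambda^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a power of two $h$, an \emph{$h$-window} is a set of cells $\{jh+1,\dots,(j+1)h\}\subseteq\{1,\dots,N\}$. It is \emph{pure} if its variables all have one color. By Lemma~\ref{lem:runs}, fewer than $\lambda$ of the $h$-windows are impure. So the offset from one pure $h$-window to the next is $ih$ with $1\le i\le\lambda$, and it belongs to $\mathcal D$.

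For $y\ge8\lambda$, let $h(y)$ be the largest power of two that is at most $y/(2\lambda)$. Then $h(y)\ge4$ and $h(y)>y/(4\lambda)$. By Lemma~\ref{lem:runs}, a color of mass at least $y$ contains $2h(y)\kappa$ consecutive data variables, and therefore contains an $h(y)$-window.

(a) Let $h=h(y)$. There are pure $h$-windows of two colors, so some pure $h$-window $I$ and the next pure one $I'$ have different colors. Let $D$ be their offset. Let $P_1$ be the first cell of $I$, let $P_2$ be $I$ without its first and last cells, and let $P_4$ be the last cell of $I'$. The middle link is cut and has capacity $(h-2)q$.

(b) Take an $h(y_2)$-window of color $2$, and let $P_1,\dots,P_4$ be its four quarters, with $D=h(y_2)/4$. The registers have color $3$, so the two outer links are cut. Each has capacity $h(y_2)q/4$.

(c) Let $J$ be an $h(y_2)$-window of color $2$, and let $h=h(y_1)/2\ge2$. Each half of $J$ is a union of $h$-windows, and there is an $h$-window of color $1$.

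Suppose first that some $h$-window of color $1$ precedes $J$. Let $I$ be the last such window and let $I'$ be the next pure $h$-window, at offset $D$. Then $I'$ comes no later than the first $h$-window of $J$, and its color is not $1$. Let $P_1$ and $P_2$ be the two halves of $I$, let $P_3$ be the second half of $I'$, and let $P_4$ be the second half of $J$.

Otherwise, let $I$ be the first $h$-window of color $1$ after $J$ and let $I'$ be the previous pure $h$-window, at offset $D$. Let $P_1$ be the first half of $J$, let $P_2$ be the first half of $I'$, and let $P_3$ and $P_4$ be the two halves of $I$.

In either case all three links are cut, and the product of their capacities is $(hq/2)^2\cdot h(y_2)q/2$. Each of the three bounds now follows from Lemma~\ref{lem:test}.
\end{proof}

\subsection{Summing over the Vtree}

Put
\[
L=\max\{32\lambda,\ (N/q)^{1/3},\ N^{2/5}q^{-3/5}\},\qquad
\mu=\min\{L^2q^2,\ L^{3/2}q^{5/2}\}.
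\]
The last two terms in $L$ ensure that $\mu\ge Nq/L$. Also $L\le\max\{32\lambda,N^{2/5}\}\le N/(16\lambda)$ for large $m$, by~\eqref{eq:par}. We will show that
\begin{equation}\label{eq:sum}
\sum_t\cost(t)=\Omega\Bigl(\frac{N^2q}{L\lambda^3}\Bigr).
\end{equation}
The subtrees of the maximal clean nodes partition the data variables. Call such a node \emph{big} if its mass is at least $L$, and \emph{small} otherwise.

\paragraph{Case 1: the big nodes have total mass at least $N/2$.}
Start at a big node of mass $s$, and move to the child of larger mass for as long as the current node has mass more than $s/2$. Leaves have mass at most $1$, so the walk is well defined. Each node $t$ that we leave is clean and has $y_2\ge s/4\ge L/4\ge8\lambda$. The masses $y_1$ at these nodes add up to at least $s/2$.

We claim that $\cost(t)=\Omega(y_1\mu/\lambda^3)$ at each of them. This is trivial if $y_1=0$. If $0<y_1<8\lambda$, then Lemma~\ref{lem:cost}(b) gives $\Omega(L^2q^2/\lambda^2)$, which suffices. If $y_1\ge8\lambda$, then the geometric mean of bounds (b) and (c) is $\Omega(y_1L^{3/2}q^{5/2}/\lambda^{5/2})$, which also suffices.

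The walks from different big nodes are disjoint. Summing over them gives $\Omega(N\mu/\lambda^3)$, and~\eqref{eq:sum} follows from $\mu\ge Nq/L$.

\paragraph{Case 2: the small nodes have total mass more than $N/2$.}
The parent of a small node lies on the path from the root to some register variable, and there are at most $\lambda$ such paths. So the small nodes that hang from one of these paths have total mass at least $4z$, where $z=N/(8\lambda)\ge2L$.

List those of positive mass from top to bottom. Discard the shortest prefix of mass at least $z$ and the shortest suffix of mass at least $z$. Each discarded part has mass less than $z+L$. At least $2z-2L\ge z$ mass remains, and hence at least $z/L$ nodes remain. Their parents are distinct.

Let $t$ be one of these parents. Its child off the path has positive mass. Its child on the path has mass at least $z$, because of the suffix, and color $3$ has mass at least $z$, because of the prefix. Since $z\ge8\lambda$, Lemma~\ref{lem:cost}(a) gives $\cost(t)=\Omega(zq/\lambda)$. The total is $\Omega(z^2q/(L\lambda))$, which is~\eqref{eq:sum}.

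\medskip
To finish, substitute the definition of $L$, and use $M=Nq$ and~\eqref{eq:par}:
\[
\frac{N^2q}{L}=\min\Bigl\{\frac{MN}{32\lambda},\ M^{4/3}N^{1/3},\ M^{8/5}\Bigr\}=\Omega\bigl(\Psi(m,n)/\lambda^5\bigr).
\]
Together with~\eqref{eq:sum}, this shows that the circuit has size $\Omega(\Psi(m,n)/\log^8m)$. \qed

\end{document}
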